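\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Blocklength Needed to Beat Uncoded Transmission in Energy Harvesting Communication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of a Gaussian source over a Gaussian channel, at one channel use per source symbol on average, by an energy harvesting node with a leakage-free battery of capacity $L$. Energy arrivals are i.i.d., light-tailed and known to the receiver, the power policy limits expected symbol energies, and common randomness is available. We determine, up to constant factors, the blocklength at which coding starts to pay as $L\to\infty$. If the blocklength is $o(L^2\log L)$, no joint source-channel code improves the leading term of the excess distortion of uncoded transmission, however its bandwidth mismatch is adapted. If the blocklength is of larger order than $L^2\log L$, that term can be halved, and this is optimal. The converse rests on a dimension-free rigidity theorem: a code whose total squared error is within a constant of the matched Shannon limit is, with high probability, within a constant distance of a scaled rotation. Achievability uses a hybrid code that selects a rotation of the source and sends its index digitally.
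\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} sensor that runs on harvested energy cannot hold its transmission power constant. It has to slow down when the battery is low and speed up when the battery is about to overflow. This affects how its measurements should be encoded. At constant power and matched bandwidth, a Gaussian source is sent optimally over a Gaussian channel by scaling each sample \cite{goblick}. Once the power varies, uncoded transmission no longer meets Shannon's bound.

Shahrbaf Motlagh, Badiei Khuzani and Mitran \cite{source} proposed to recover the loss by adapting the bandwidth mismatch, i.e., the number of channel uses per source symbol, to the battery charge. They asked whether such adaptation brings a significant improvement, and found a gain numerically. Their model takes each block to be long enough to operate at the Shannon limit, yet short compared with the battery dynamics. The uncoded benchmark, on the other hand, needs no blocks at all. We therefore ask how long a code must be before it can realize the gain.

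\subsection{Contributions}
We work with a Gaussian source and channel, a battery without leakage, and the power control model of Section~\ref{sec:pre}. Our results are as follows.
\begin{itemize}
\item We show that the threshold blocklength is of order $L^2\log L$ (Theorem~\ref{th:main}). Below this order, uncoded transmission has the optimal leading-order excess distortion among all codes, including those with adaptive mismatch. Above it, coding halves the excess distortion, which is worth a factor $\sqrt2$ in battery capacity. The charge varies on a time scale of $L^2$ slots, so a useful block has to be \emph{longer} than that time scale.
\item We prove that uncoded Gaussian transmission is rigid, with constants that depend only on the signal-to-noise ratio and not on the source or channel dimension (Theorem~\ref{th:rigid}).
\item We deduce a distortion lower bound for all block codes on slightly unequal Gaussian channels. When the inequality of the channels is small enough, the bound matches uncoded transmission up to a vanishing error in the \emph{total} distortion of the block (Theorem~\ref{th:conv}).
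\item We give a hybrid code that shows the range of this bound to be of the right order (Theorem~\ref{th:ach}). For a fixed power profile with relative deviations of order $\epsilon$, the threshold blocklength is of order $\epsilon^{-2}\log(1/\epsilon)$ (Corollary~\ref{cor}).
\end{itemize}

\subsection{Related Work}
Lossy transmission with harvested energy is studied in \cite{source,orhan,castiglione} through rate functions, which abstract away the blocklength of the code. Large-battery scaling of power control is studied in \cite{srivastava}. The constant $\pi^2$ and the $\sin^2$ density that appear below are those of the Brownian pursuit problem of Lifshits and Setterqvist \cite{lifshits}. We prove the version that we need, but our contribution is the dependence on blocklength.

Conditions under which uncoded transmission meets Shannon's bound are given in \cite{gastpar}. Optimal linear codes for vector channels are found in \cite{lee}, and optimality conditions for nonlinear maps in \cite{akyol}. The dispersion results \cite{wang,kostina} concern the probability of excess distortion. The closest converse for expected distortion is that of Kochman, Ordentlich and Polyanskiy \cite{kop}. They prove an $\Omega(n^{-1/2})$ gap to Shannon's bound for a binary problem with a fixed bandwidth expansion, by running one code at two noise levels and applying a broadcast bound in the style of \cite{rfz}. We also use two noise levels. In our setting, however, the whole gain at stake in a block is only $O(\log n)$, so terms of order $\sqrt n$ must be avoided throughout. Our Lemma~\ref{lem:const} uses the idea of Eldan and Lee \cite{eldan} of perturbing F\"ollmer's drift \cite{lehec} against a semi-log-convex density.

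Hybrid digital-analog codes are well known \cite{mittal,bross,minero}, as is the description of a random sample by its index in rejection sampling \cite{harsha}. Our code combines the two. Its digital rate is quadratic in the power deviations, which is what keeps its blocklength short.

Section~\ref{sec:pre} describes the model and Section~\ref{sec:form} formulates the problem. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:battery} applies the coding theorems to the battery. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Communication Model}
The source symbols $S_1,\dots,S_T$ are i.i.d.\ $\N(0,1)$. They are sent over $T$ slots of the channel $Y_t=X_t+W_t$, with i.i.d.\ $\N(0,1)$ noise and no feedback. The receiver knows the energy arrivals, and the terminals share common randomness. Source, noise, arrivals and common randomness are independent.

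\begin{definition}
A scheme of blocklength $N$ partitions the source symbols and the slots into blocks. Each block has $m\ge1$ source symbols and $n$ slots, where $1\le n\le N$. The channel inputs of a block are functions of its own source symbols, the arrivals and the common randomness. The partition may depend on the arrivals.
\end{definition}

The mismatch factor $n/m$ may thus change freely from block to block, and the source backlog is unrestricted. The converse holds even if the partition and the encoders depend on future arrivals. Our achievable schemes use consecutive blocks and only past arrivals.

\subsection{Storage Model}
The arrivals $E_t\ge0$ are i.i.d., with mean $\mu>0$, variance $\sigma^2>0$ and a finite exponential moment. This includes the slotted form of the Poisson arrivals of exponential packets in \cite{source}. The charge starts at $Z_1=0$ and obeys
\begin{equation}\label{eq:battery}
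Z_{t+1}=\min\{Z_t-p_t+E_t,\,L\},\qquad 0\le p_t\le Z_t ,
\end{equation}
where the power $p_t$ is a function of $E_1,\dots,E_{t-1}$. The inputs must satisfy
\begin{equation}\label{eq:power}
\E[X_t^2\mid E_1,\dots,E_T]\le p_t .
\end{equation}
A block with constant power and a constraint on the average codeword energy, as in \cite{source}, meets \eqref{eq:power} after a common random permutation of its positions.

\subsection{Notation and Standard Inequalities}
Logarithms are natural. We put
\[
a=1+\mu,\qquad d=1/a,\qquad \beta=d\sqrt\mu ,
\]
so that uncoded transmission at power $\mu$ has decoder $\beta Y$ and distortion $d$. We write $\gamma$ for the standard Gaussian measure, $\KL$ for relative entropy, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. A rectangular matrix is \emph{semi-orthogonal} if all its singular values equal one. The positive constants $c,C$ may change between occurrences. They depend only on $\mu$, except in Section~\ref{sec:battery} and Appendix~\ref{app:policy}, where they may depend on any parameter held fixed as $L\to\infty$.

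We use the following facts, in which $W\sim\gamma$ and $M$ is symmetric.
\begin{itemize}
\item[{[G1]}] (Donsker--Varadhan) $\E_P\xi\le\KL(P\|Q)+\log\E_Qe^{\xi}$. Also, if $\|M\|\le1/4$,
\begin{equation}\label{eq:mgf}
\log\E\exp(W\T MW-\tr M)\le(1+C\|M\|)\|M\|_F^2 .
\end{equation}
Hence a vector $V$ whose law has relative entropy at most $\Delta$ from $\gamma$ satisfies $|\E V|^2\le2\Delta$, $|\E V\T MV-\tr M|\le C(1+\Delta)\|M\|_F$ for all $M$, and $\|\Cov V-I\|_F\le C(1+\Delta)$.
\item[{[G2]}] (Talagrand \cite{talagrand}, Gross \cite{gross}) If $Q$ is Gaussian with covariance at most $vI$, then $\mathcal W_2(P,Q)^2\le2v\,\KL(P\|Q)$ and $\KL(P\|Q)\le\frac v2\E_P|\nabla\log(\mathrm dP/\mathrm dQ)|^2$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.
\item[{[G3]}] (Maurey--Pisier \cite{pisier}) For smooth vector-valued $F$, $\E|F(W)-\E F(W)|\le\frac\pi2\E\|\nabla F(W)\|_F$.
\item[{[G4]}] (Bretagnolle--Huber \cite{bh}) The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\KL(P\|Q)}$.
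\end{itemize}

\section{Problem Formulation}\label{sec:form}
We wish to determine
\[
D_L(N):=\liminf_{T\to\infty}\ \inf\ \frac1T\sum_{t=1}^T\E(S_t-\hat S_t)^2 ,
\]
where the infimum is over power policies, schemes of blocklength $N$ and decoders. We call $D_L(N)-d$ the excess distortion.

The analysis reduces to a single block. An $(m,n)$ \emph{code} is a pair of Borel maps $f:\R^m\to\R^n$ and $g:\R^n\to\R^m$ with finite power and distortion. Let $S\sim\gamma$, $X=f(S)$ and $Y=X+W$, and let $P$ be the law of $(S,Y)$. Let $Q$ be the law under which $Y\sim\N(0,aI)$ and, given $Y$, $S\sim\N(g(Y),dI)$. Then
\begin{equation}\label{eq:ell}
\ell(s,y):=\log\frac{\mathrm dP}{\mathrm dQ}
=\tfrac12\Big(a|s-g(y)|^2+d|y|^2-|s|^2-|y-f(s)|^2+(n-m)\log a\Big).
\end{equation}

\begin{definition}
The local deficit of the code is $\delta(s):=\E[\ell(S,Y)\mid S=s]$. Its deficit is $\Delta:=\E\delta(S)=\KL(P\|Q)$.
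\end{definition}

If $m=n$ and $\E|X|^2\le n\mu$, then $2d\Delta\le\E|S-g(Y)|^2-nd$, which is the total distortion in excess of the Shannon limit. For a set $\Omega$ of positive measure, let $P_\Omega$ be $P$ conditioned on $S\in\Omega$. Then, using [G1],
\begin{equation}\label{eq:cond}
\KL(P_\Omega\|Q)=\E[\delta(S)\mid\Omega]-\log\gamma(\Omega),\qquad
\E[\ell+\xi\mid\Omega]\ge\log\gamma(\Omega)-\log\E_Qe^{-\xi}.
\end{equation}

A battery makes the value of energy vary from slot to slot. We model this by prices $\lambda_i=d^2(1+\epsilon_i)$, where $|\epsilon_i|\le\epsilon\le1/4$. Put $\theta=\sum_i\epsilon_i^2$ and
\begin{equation}\label{eq:J}
J:=\E|S-g(Y)|^2+\sum_{i=1}^n\lambda_i(\E X_i^2-\mu)-nd-(m-n)\,d\,(1+\log a).
\end{equation}
The last term is a price for bandwidth, and it cancels when summed over all blocks. With $M=\diag(\epsilon_i)$ and $\xi_Y=d\,Y\T MY-\tr M$, equation \eqref{eq:ell} gives
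\begin{equation}\label{eq:Jell}
J=2d\,\E[\ell+\xi_Y/2].
\end{equation}
By \eqref{eq:cond}, every code therefore obeys Shannon's bound in the form
\begin{equation}\label{eq:shannon}
J\ge d\sum_i\big(\log(1+\epsilon_i)-\epsilon_i\big)\ge-\frac d2(1+C\epsilon)\,\theta .
\end{equation}
Uncoded transmission with powers $\lambda_i^{-1/2}-1$ gives $J=-\frac d4(1+O(\epsilon))\theta$ for small $\epsilon$. The question is which of the coefficients $1/2$ and $1/4$ is the true one.

\section{Main Results}\label{sec:main}
\subsection{The Blocklength Threshold}
\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:pre}, let $\Gamma=\pi^2\sigma^4/(1+\mu)^3$ and let $N=N(L)\ge1$. Then
\[
\lim_{L\to\infty}L^2\big(D_L(N)-d\big)=
\begin{cases}
\Gamma & \text{if } N/(L^2\log L)\to0,\\
\Gamma/2 & \text{if } N/(L^2\log L)\to\infty .
\end{cases}
\]
The first limit is attained by uncoded transmission with power control.
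\end{theorem}
The proof is in Section~\ref{sec:battery}. It uses the three theorems that follow.

\subsection{Rigidity of Uncoded Transmission}
\begin{theorem}\label{th:rigid}
There are $c_0\in(0,1)$, $k_0$ and $C$, depending only on $\mu$, with the following property. Let $k\ge k_0$ and $\Lambda=c_0\log k$. For every $(m,n)$ code there is a bounded set $\Omega\subseteq\{\delta\le\Lambda\}$ such that
\[
\gamma\big(\{\delta\le\Lambda\}\setminus\Omega\big)\le Ce^{-\Lambda}.
\]
Either $\Omega$ is empty, or $\gamma(\Omega)\ge e^{-\Lambda}$, $|m-n|\le k$, and for some semi-orthogonal $n\times m$ matrix $A$,
\[
|f(s)-\sqrt\mu\,As|^2\le k\qquad\text{for all }s\in\Omega .
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:const} and~\ref{app:rigid}.
\end{proof}

\begin{remark}
The negative part of $\ell$ has mean at most one, so $\gamma(\delta>\Lambda)\le(\Delta+1)/\Lambda$. A code of bounded deficit therefore agrees with one fixed linear map up to a bounded error, with probability $0.99$ say, although its codewords have length of order $\sqrt n$. No continuity of $f$ or $g$ is assumed.
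\end{remark}

\subsection{Distortion Lower Bound}
\begin{theorem}\label{th:conv}
There are $c,\epsilon_0>0$, depending only on $\mu$, such that the following holds for all $m$ and $n$. If $\max_i|\epsilon_i|\le\epsilon\le\epsilon_0$ and $\theta\le c\log(1/\epsilon)$, then every $(m,n)$ code satisfies
\[
J\ge-\frac d4\,\theta-\epsilon^{c}.
\]
\end{theorem}
By conditioning, the bound also holds for codes with common randomness.

\begin{proof}
Apply Theorem~\ref{th:rigid} with $k=\epsilon^{-1/2}$, and take any semi-orthogonal $A$ if $\Omega$ is empty. Let $c=c_0/16$, so that $\theta\le\Lambda/8$. Put $M_0=A\T MA$ and
\[
\xi_S=S\T M_0S-\tr M_0,\qquad
\xi_E=a\,(S-g(Y))\T M_0(S-g(Y))-\tr M_0 .
\]
Since $\E\xi_S=0$, equation \eqref{eq:Jell} reads $J=2d\,\E\Xi$ with $\Xi=\ell+\xi_Y/2-\xi_S/4$. We bound $\Xi$ separately on $\Omega$ and on its complement.

Suppose that $\Omega$ is nonempty. For all vectors $x,y$,
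\begin{equation}\label{eq:quad}
a(x-\beta y)(x-\beta y)\T+d\,yy\T=xx\T+(y-\sqrt\mu x)(y-\sqrt\mu x)\T .
\end{equation}
Take $x=AS$ and $y=AA\T Y$. With $r=X-\sqrt\mu AS$ and $q=g(Y)-\beta A\T Y$, we have $x-\beta y=A(S-g+q)$ and $y-\sqrt\mu x=AA\T(W+r)$. Multiply \eqref{eq:quad} by $M$, take traces, and average under $P_\Omega$. With $M_1=AM_0A\T$ and $\hat s=\E[S\mid Y,\Omega]$, this gives
\[
\E\big[\xi_E-\xi_S+d\,Y\T M_1Y-\tr M_1\mid\Omega\big]
=\E\big[r\T M_1r-a\,q\T M_0q-2a(\hat s-g)\T M_0q\mid\Omega\big].
\]
The right side is $O(\epsilon k)$. Indeed $|r|^2\le k$, while $|\hat s-g|^2$ and $|q|^2$ have conditional means at most $C\Lambda$ and $Ck$ by \eqref{eq:B1} and \eqref{eq:B2} in Appendix~\ref{app:rigid}. Next, $\|M-M_1\|_F\le2\epsilon\sqrt{|m-n|}$ and $\KL(P_\Omega\|Q)\le2\Lambda$. By [G1], replacing $M_1$ by $M$ on the left changes it by $O(\epsilon\Lambda\sqrt k)$. Hence
\[
\E[\xi_Y+\xi_E-\xi_S\mid\Omega]=O(\epsilon k).
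\]
Under $Q$, the variables $\xi_Y$ and $\xi_E$ are independent, and \eqref{eq:mgf} gives $\log\E_Qe^{-(\xi_Y-\xi_E)/4}\le(1+C\epsilon)\theta/8$. Write $\Xi=\ell+\frac14(\xi_Y-\xi_E)+\frac14(\xi_Y+\xi_E-\xi_S)$. Then \eqref{eq:cond} yields
\begin{equation}\label{eq:good}
\E[\Xi\mid\Omega]\ge\log\gamma(\Omega)-\theta/8-C\epsilon k .
\end{equation}

Now let $\alpha=\gamma(\Omega^c)$ and suppose that $\alpha>0$. By \eqref{eq:cond} and [G1],
\[
\E[\ell+\xi_Y\mid\Omega^c]\ge\log\alpha-2\theta,\qquad
\E[\xi_S/2\mid\Omega^c]\le-\log\alpha+\theta .
\]
On $\Omega^c$ we have $\delta>\Lambda$, except on a set of measure $\alpha_0\le Ce^{-\Lambda}$. By \eqref{eq:cond}, the integral of $\delta$ over that set is at least $\alpha_0\log\alpha_0$. Thus $\E[\ell\,1_{\Omega^c}]\ge\alpha\Lambda-C\Lambda e^{-\Lambda}$.

On $\Omega^c$ write $\Xi=\frac12\ell+\frac12(\ell+\xi_Y)-\frac14\xi_S$. Adding the contribution of \eqref{eq:good} and using $(1-\alpha)\log(1-\alpha)\ge-\alpha$, we obtain
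\[
\E\Xi\ge-\theta/8-C\epsilon k-C\Lambda e^{-\Lambda}+\alpha\big(\Lambda/2-2\theta-1+\log\alpha\big).
\]
For every $\alpha$, the last term is at least $-e^{2\theta-\Lambda/2}\ge-e^{-\Lambda/4}=-\epsilon^{2c}$. The theorem follows for small $\epsilon_0$.
\end{proof}

\subsection{Achievable Coding Scheme}
The encoder rotates the source so that the coordinates bound for the stronger slots carry slightly more energy. It sends the rotated vector uncoded and superimposes a description of the rotation.

\begin{theorem}\label{th:ach}
Fix a sufficiently small $\eta>0$. For $n\to\infty$, let $h_1,\dots,h_n$ satisfy $\sum_ih_i=0$, $\max_i|h_i|\to0$ and $|h|^2/\log n\to\infty$. For large $n$ and every $p\in[0,\mu+1]^n$ there is an $(n,n)$ code with common randomness such that $\E X_i^2=p_i$, and $X_i$ depends on $p$ only through $p_i$. Its total distortion is at most $Cn$. If $|p_i-\mu|\le\eta$ for all but at most $\eta n$ indices, then
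\begin{equation}\label{eq:ach}
\E|S-\hat S|^2\le\sum_i\frac{1+h_i}{1+p_i}+\frac d2(1+C\eta)|h|^2+C\Big(\sum_i(p_i-\mu)^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Choice of rotation.} Let $G\sim\N(0,I+\diag h)$, and let $\varrho$ be the density of $G/|G|$ with respect to the uniform law on the sphere. Data processing for the R\'enyi divergence of order $1+\eta$ gives
\[
\E\,\varrho(G/|G|)^\eta\le\exp\big(\eta(1+\eta+o(1))|h|^2/4\big).
\]
With $K_0=\exp((1+3\eta)|h|^2/4)$, Markov's inequality shows that $\varrho(G/|G|)>K_0$ has probability $O(n^{-10})$.

The common randomness contains $K=\lceil nK_0\rceil$ independent Haar orthogonal matrices $A_j$. The encoder accepts index $j$ with probability $\min\{1,\varrho(A_jS/|S|)/K_0\}$. Let $j^*$ be the first accepted index, or $1$ if there is none, which has probability at most $e^{-n/2}$. Put $V=A_{j^*}S$. Given $S$, the directions $A_jS/|S|$ are i.i.d.\ and uniform. Hence $V/|S|$ is independent of $S$, and its law is within $O(n^{-10})$ of that of $G/|G|$ in total variation. Since $n/|G|^2=1+O(n^{-1/2})$ in $L^2$,
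\begin{equation}\label{eq:vi}
v_i:=\E V_i^2=1+h_i+O(n^{-1/2}),\qquad \sum_iv_i=n .
\end{equation}

\emph{Transmission.} The common randomness also contains independent uniform signs $\chi_{ji}$. Let $\mathcal I=\{i:|p_i-\mu|\le\eta\}$ and $\alpha^2=2a(1+C_1\eta)(\log K)/n$, where $C_1$ is a large constant. Note that $\alpha\to0$. Send
\[
X_i=\sqrt{p_i'/v_i}\;V_i+\alpha\chi_{j^*i}1_{\{i\in\mathcal I\}},\qquad p_i'=p_i-\alpha^21_{\{i\in\mathcal I\}} .
\]
The signs are independent of $(j^*,V)$, so $\E X_i^2=p_i$. The decoder chooses the $j$ that maximizes $\sum_{i\in\mathcal I}\chi_{ji}Y_i$. It subtracts the corresponding digital signal, estimates each $V_i$ linearly, and applies $A_j\T$. For every $p$, the $L^2$ norm of $|S-\hat S|^2$ is at most $Cn$.

\emph{Analysis.} Suppose that $|\mathcal I|\ge(1-\eta)n$. Since $|V|=|S|$, the received energy on $\mathcal I$, with or without the digital signal, is at most $(1+C\eta)an$ except with probability exponentially small in $n$. We apply Hoeffding's inequality to the signs on this event. The correct correlation falls below $(1-2\eta)\alpha n$ with probability at most $e^{-c\eta^2\alpha^2n}$. Each other correlation reaches that level with probability at most $\exp(-(1-C\eta)\alpha^2n/(2a))\le K^{-1-\eta}$.

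Index errors thus have probability $O(n^{-10})$ and add $o(1)$ to the distortion. A decoder that is given $j^*$ has distortion
\[
\sum_i\frac{v_i}{1+p_i'}\le\sum_i\frac{v_i}{1+p_i}+(1+C\eta)d^2\alpha^2n ,
\]
and the last term is at most $\frac d2(1+C\eta)|h|^2$. By \eqref{eq:vi}, replacing $v_i$ by $1+h_i$ changes the sum on the right by $\sum_i(v_i-1-h_i)\big((1+p_i)^{-1}-d\big)$. The Cauchy--Schwarz inequality bounds this by the last term of \eqref{eq:ach}.
\end{proof}

\subsection{A Fixed Power Profile}
\begin{corollary}\label{cor}
Let $1+p_i=a(1+h_i)$ with $\sum_ih_i=0$ and $\max_i|h_i|\le\epsilon$. Let $D^*$ be the infimum of the total distortion over $(n,n)$ codes with common randomness and $\E X_i^2\le p_i$.
\begin{enumerate}
\item There is $c=c(\mu)>0$ such that, for small $\epsilon$ and $|h|^2\le c\log(1/\epsilon)$, $D^*$ is within $\epsilon^c$ of the uncoded distortion $\sum_i(1+p_i)^{-1}=nd+d(1+O(\epsilon))|h|^2$.
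\item If $\epsilon\to0$ and $|h|^2/\log n\to\infty$, then $D^*=nd+\frac d2(1+o(1))|h|^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), use Theorem~\ref{th:conv} with $\epsilon_i=-2h_i$, for which $\sum_i\lambda_i(p_i-\mu)=-2d|h|^2$, and decrease $c$. For 2), use \eqref{eq:shannon} with $\epsilon_i=-h_i$, and Theorem~\ref{th:ach} with $\eta\downarrow0$.
\end{proof}
When $|h|^2\asymp n\epsilon^2$, the two regimes meet at $n\asymp\epsilon^{-2}\log(1/\epsilon)$.

\section{Large Battery Capacity}\label{sec:battery}
We now prove Theorem~\ref{th:main}.

\subsection{Converse}
Let $\vartheta=1/4$ if $N=o(L^2\log L)$, and $\vartheta=1/2$ in the other case. Fix $\omega\in(0,\pi)$ and put
\[
\chi(x)=-\frac{\sigma^2d\,\omega}{2\vartheta}\tan\big(\omega(x-\tfrac12)\big),\qquad x\in[0,1].
\]
Extend $\chi$ to a bounded nonincreasing function on $\R$ with two bounded derivatives. Let $H'(z)=d^2(1+\chi(z/L)/L)$, so that $H$ is concave, and increasing for large $L$. We use the prices $\lambda_t=H'(Z_t)$, i.e., $\epsilon_t=\chi(Z_t/L)/L$.

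The gap between a concave function and its tangent grows with the distance from the point of tangency. Taylor's formula up to distance $L^{1/4}$ therefore gives, for all $x$,
\[
H(z+x)\le H(z)+H'(z)x+\tfrac12H''(z)\min\{x^2,\sqrt L\}+o(L^{-2}).
\]
Moreover, $\inf_{p\ge0}\E\min\{(E_t-p)^2,\sqrt L\}\to\sigma^2$, and $H(Z_{t+1})\le H(Z_t+E_t-p_t)$ by \eqref{eq:battery}. Summing over $t$ and using $H(Z_{T+1})\ge H(Z_1)$, we find that every policy satisfies
\begin{equation}\label{eq:energy}
\sum_t\E\,\lambda_t(p_t-\mu)\le\frac{\sigma^2d^2}{2L^2}\sum_t\E\,\chi'(Z_t/L)+T\,o(L^{-2}).
\end{equation}

Condition on the arrivals and the common randomness. If $\vartheta=1/2$, apply \eqref{eq:shannon} to the whole horizon. If $\vartheta=1/4$, merge the blocks into groups of at most $L^2+N$ slots, of which all but one have at least $L^2$ slots. Different groups are independent, so the conditional mean decoder treats them separately, and each group is an $(m,n)$ code. For each group, $\epsilon=C/L$ and $\theta\le C(1+N/L^2)=o(\log L)$. Theorem~\ref{th:conv} applies, and its error terms sum to $(T/L^2+1)\,o(1)$.

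In both cases the bandwidth terms in \eqref{eq:J} cancel. Averaging, and using \eqref{eq:power} and \eqref{eq:energy}, we get
\[
\liminf_{L\to\infty}L^2(D_L(N)-d)\ge\min_{x\in[0,1]}\Big\{-\vartheta d\,\chi(x)^2-\tfrac12\sigma^2d^2\chi'(x)\Big\}=\frac{\omega^2\sigma^4d^3}{4\vartheta},
\]
the expression in braces being constant. Let $\omega\uparrow\pi$.

\subsection{Achievability}
Put $\rho(x)=2\sin^2(\pi x)$ and $u_0(x)=-\pi\sigma^2\cot(\pi x)$ on $(0,1)$, so that $\int u_0^2\rho=\pi^2\sigma^4$. Divide time into frames of $n$ slots, where $n/L^2\to\infty$ and $n\le L^3$. Let $\Eb$ denote expectation averaged over $t\le T$, where $T\ge L^4$ is a multiple of $n$.

\begin{lemma}\label{lem:policy}
There is a power policy $p_t=\mu+u_t-I_t$ with $I_t\ge0$, and a process $x_t\in[0,1]$ determined by past arrivals, such that as $L\to\infty$, uniformly in $T$:
\begin{enumerate}
\item $\sup_t|u_t|\to0$, $\Eb I_t=o(L^{-2})$ and $\Eb(p_t-\mu)=o(L^{-2})$;
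\item the empirical law of $x_t$ over a uniformly chosen frame converges weakly, in probability, to the law with density $\rho$;
\item $L^2\,\Eb u_t^2\to\int u_0^2\rho$, and $L\,\Eb[h(x_t)u_t]\to\int hu_0\rho$ for every step function $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:policy}.
\end{proof}

Since $(1+p)^{-1}=d-d^2(p-\mu)+d^2(p-\mu)^2/(1+p)$, the lemma gives
\begin{equation}\label{eq:unc}
\Eb(1+p_t)^{-1}=d+(\Gamma+o(1))L^{-2}.
\end{equation}
This is the distortion of $X_t=\sqrt{p_t}\,S_t$, which settles the first case of Theorem~\ref{th:main}.

For the second case take $n=\min\{N,\lfloor L^3\rfloor\}$. Fix a nonzero step function $h$ that is antisymmetric about $1/2$. Choose labels $h_1,\dots,h_n$ with sum zero, among the values of $h/L$ and $0$, in proportions that converge to the probabilities of these values under $\rho$. Then $\sum_ih_i^2\sim nL^{-2}\int h^2\rho$, which is of larger order than $\log n$.

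In each frame use the code of Theorem~\ref{th:ach}. In slot $t$, send with power $p_t$ an unused coordinate $i(t)$ whose label is $h(x_t)/L$. If there is none, send the first unused coordinate. This rule is causal, and the receiver can reproduce it.

The number of slots that miss a given label is at most its excess demand plus the misses of the labels exhausted before it. The number of labels is fixed, so by 2) only an $o(1)$ expected fraction of slots miss. By 1) and Markov's inequality, an $o(L^{-2})$ expected fraction of frames have more than $\eta n$ slots with $|p_t-\mu|>\eta$. These frames contribute $o(L^{-2})$ to the average distortion. So does the last term of \eqref{eq:ach}, which is $O(L^{-1}n^{-1/2})$ per slot on average. Finally,
\[
\frac{h_{i(t)}}{1+p_t}=d\,h_{i(t)}-d^2h_{i(t)}u_t+O\big((u_t^2+I_t)/L\big),
\]
and the first term sums to zero over a frame. Hence \eqref{eq:ach}, \eqref{eq:unc} and 3) give
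\[
\limsup_{L\to\infty}L^2(D_L(N)-d)\le\Gamma-d^2\!\int hu_0\rho+\frac d2(1+C\eta)\!\int h^2\rho .
\]
Let $\eta\downarrow0$, and let $h\to d\,u_0$ in $L^2(\rho)$. The right side tends to $\Gamma-\Gamma+\Gamma/2$. This proves Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:concl}
For a Gaussian source and channel and a large ideal battery, coding can halve the distortion penalty caused by finite storage. In the power control model studied here, no fixed fraction of this gain is available at blocklengths $o(L^2\log L)$, and all of it is available at blocklengths of larger order. The reason is that codes very close to the matched Shannon limit are nearly linear, in every dimension.

We have not determined the behavior when $N/(L^2\log L)$ tends to a constant. Leakage, fading, and achievability when the battery is charged for the realized symbol energies also remain to be treated.

\appendices
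\section{Decodable Functions Are Nearly Constant}\label{app:const}
\begin{lemma}\label{lem:const}
Let $\nu\in[\frac12,1]$, $Y_\nu=f(S)+\sqrt\nu\,W$ and $\Lambda\ge1$. Let $f$ be bounded on a set $\Omega$ of positive measure. Suppose that for every $\mathcal A\subseteq\Omega$ with $\gamma(\mathcal A)\ge e^{-\Lambda}\gamma(\Omega)$, the law of $Y_\nu$ given $S\in\mathcal A$ has relative entropy at most $3\Lambda$ from $\N(0,(\mu+\nu)I)$. If vector-valued functions $\Theta,\hat\Theta$ satisfy $\E[|\Theta(S)-\hat\Theta(Y_\nu)|^2\mid\Omega]\le\kappa$, then for some constant vector $\Theta_0$,
\[
P_\Omega\big(|\Theta(S)-\Theta_0|^2>e^{C\Lambda}\kappa\big)\le17e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Take two such sets $\mathcal A_1,\mathcal A_2$. Let $\pi_i=e^{\phi_i}\gamma$ be the law of $Y_\nu/\sqrt{\mu+\nu}$ given $S\in\mathcal A_i$. Then $e^{\phi_i(y)}$ is $e^{-\mu|y|^2/(2\nu)}$ times the Laplace transform of a compactly supported measure. In particular $\nabla^2\phi_i\succeq-2\mu I$.

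We use two results on a Brownian motion $B$ \cite[Prop.~1 and Thm.~4]{lehec}. For every adapted drift $u$, the law of $B_1+\int_0^1u$ has relative entropy at most $\frac12\E\int_0^1|u|^2$ from $\gamma$. Further, suppose that the equation with F\"ollmer drift $\nabla_y\log\E e^{\phi_i(y+\sqrt{1-t}\,W)}$ has pathwise uniqueness. Then it has a strong solution, whose endpoint has law $\pi_i$ and attains equality in this bound. By the form of $e^{\phi_i}$, this drift is Lipschitz in $y$ uniformly in $t$, so pathwise uniqueness holds.

We thus have $V_i=B_1+\int_0^1u^{(i)}\sim\pi_i$ on the same Brownian motion, with $\E\int_0^1|u^{(i)}|^2\le6\Lambda$. Consequently $\E|V_1-V_2|^2\le24\Lambda$. The reflected point $V_3=2V_1-V_2$ has drift $2u^{(1)}-u^{(2)}$, so its relative entropy is at most $27\Lambda$, and $\E\phi_1(V_3)\le27\Lambda$ by [G1]. The Hessian bound gives
\[
\phi_1(V_2)\ge2\phi_1(V_1)-\phi_1(V_3)-2\mu|V_1-V_2|^2 .
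\]
As $\E\phi_1(V_1)\ge0$, we get $\KL(\pi_2\|\pi_1)=\KL(\pi_2\|\gamma)-\E\phi_1(V_2)\le C\Lambda$. By [G4], the error probabilities of any test between $\mathcal A_1$ and $\mathcal A_2$ based on $Y_\nu$ sum to at least $e^{-C\Lambda}$.

Put $\eta=e^{-\Lambda}$, and first let $\Theta$ be real-valued. Let $x_1\le x_2$ be its $\eta$- and $(1-\eta)$-quantiles under $P_\Omega$. Test $\{\Theta\le x_1\}$ against $\{\Theta\ge x_2\}$ by comparing $\hat\Theta$ with the midpoint. The error probabilities sum to at most $4\kappa/(\eta(x_2-x_1)^2)$. Hence $(x_2-x_1)^2\le e^{C\Lambda}\kappa$.

In general, apply this to $\langle G,\Theta\rangle$, where $G$ is an independent standard Gaussian vector. The mean square error given $G$ exceeds $\kappa/\eta$ with probability at most $\eta$. For independent samples $S,S'$ from $P_\Omega$, it follows that $\langle G,\Theta(S)-\Theta(S')\rangle^2>e^{C\Lambda}\kappa$ has probability at most $5\eta$. For every $z$, $|\langle G,z\rangle|\ge|z|$ has probability above $0.3$. So $|\Theta(S)-\Theta(S')|^2>e^{C\Lambda}\kappa$ has probability at most $17\eta$. Fix a suitable value of $S'$.
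\end{proof}

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}
Let $e^{\psi}$ be the density, with respect to $\gamma$, of the law of $S$ under $Q$. Thus $\E[e^{-\ell}\mid S=s]=e^{\psi(s)}$ and $\gamma(\psi>\Lambda)\le e^{-\Lambda}$. We show that any bound on the distance from linearity improves itself.

\begin{lemma}\label{lem:step}
There are $c_0,k_0,C$, depending only on $\mu$, such that the following holds for $k\ge k_0$ and $\Lambda=c_0\log k$. Suppose that $j:=|m-n|\le k$, that $A$ is semi-orthogonal, and that $\Omega$ is a bounded set with $\gamma(\Omega)\ge e^{-\Lambda}$ on which
\[
\delta\le\Lambda,\qquad\psi\le\Lambda,\qquad|f(s)-\sqrt\mu As|^2\le k .
\]
Then $j\le k^{0.99}$. Moreover, there are a semi-orthogonal $A_1$ and a set $\Omega_1\subseteq\Omega$ with $\gamma(\Omega_1)\ge(1-Ce^{-\Lambda})\gamma(\Omega)$ on which $|f(s)-\sqrt\mu A_1s|^2\le k^{0.99}$.
\end{lemma}

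\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Choose a bounded subset of $\{\delta\le\Lambda,\psi\le\Lambda\}$ on which $f$ is bounded and which misses measure at most $2e^{-\Lambda}$ of $\{\delta\le\Lambda\}$. If its measure is below $2e^{-\Lambda}$, take $\Omega$ empty. Otherwise let $k^{(i)}=k^{(100/99)^i}$. For some large $I$, the hypotheses of Lemma~\ref{lem:step} hold with $k^{(I)}$ and any $A$. Apply the lemma for $i=I,\dots,1$. The relative losses of measure sum to at most $C\sum_{i\ge1}\exp(-(100/99)^i\Lambda)\le C'e^{-\Lambda}$, whatever $I$ is. For large $k_0$ this is below $1/2$, so the hypotheses persist at each step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The constants $C$ below do not depend on $c_0\le0.01$. We choose $c_0$ small and then $k_0$ large. We write $\lesssim$ for inequality up to a factor $C(\log k)^C$.

The set $\Omega$ will be shrunk three times, each time by a fraction at most $Ce^{-\Lambda}$. Throughout, therefore, $\gamma(\Omega)\ge e^{-2\Lambda}$ and $\KL(P_\Omega\|Q)\le3\Lambda$. In this proof, $P$ and $\E$ refer to $P_\Omega$ for the current $\Omega$. As $S$ and $X$ are bounded, posterior moments are smooth in $y$ and the integrations by parts below are valid. Put
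\[
r=X-\sqrt\mu AS,\quad \hat s=\E[S\mid Y],\quad q=g(Y)-\beta A\T Y,\quad \hat q=\hat s-\beta A\T Y .
\]
The projections $\Pi=I-AA\T$ and $\Pi'=I-A\T A$ have rank at most $j$.

\medskip\noindent\emph{Step 1: Posterior estimates.}
Let $\phi=\log(\mathrm dP_Y/\mathrm dQ_Y)$, and let $\Sigma_S,\Sigma_X,\Sigma_r$ be the covariances of $S,X,r$ given $Y$. The negative part of a log-likelihood ratio exceeds $x$ with probability at most $e^{-x}$. The chain rule for $\KL(P\|Q)$, with [G1] applied to each posterior, therefore gives
\begin{equation}\label{eq:B1}
\E|\phi|+\E|\hat s-g|^2+\E\|\Sigma_S-dI\|_F\le C\Lambda .
\end{equation}

Let $R$ be the law of $(S,\sqrt\mu AS+W)$ for an unrestricted Gaussian source. Under $P$, the variable $\log(\mathrm dP/\mathrm dR)=\frac12|r|^2+\langle r,W\rangle-\log\gamma(\Omega)$ has $L^2$ norm at most $Ck$. Its conditional mean given $Y$ is $\log(\mathrm dP_Y/\mathrm dR_Y)+\KL(P_{S|Y}\|R_{S|Y})$. The first summand has an exponentially integrable negative part and the second is nonnegative, so each has $L^2$ norm at most $Ck$. Now $\log(\mathrm dR_Y/\mathrm dQ_Y)\le\frac j2\log a$, and $R_{S|Y}$ is Gaussian with mean $\beta A\T Y$ and covariance at most $I$. Using [G2], we conclude that
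\begin{equation}\label{eq:B2}
\|\phi\|_2\le Ck,\qquad\|\hat q\|_4\le C\sqrt k,\qquad\E|q|^2\le Ck .
\end{equation}
Let $G$ be any standard normal variable, not necessarily independent of $Y$. Splitting according to whether $G^2\le C\log k$, and using \eqref{eq:B1} and \eqref{eq:B2}, gives
\begin{equation}\label{eq:B3}
\E\big[|\phi|(1+G^2)\big]\lesssim1 .
\end{equation}

Differentiating the output density yields
\[
\nabla\phi=\E[X\mid Y]-(1-d)Y,\qquad\nabla^2\phi=\Sigma_X-(1-d)I,\qquad\nabla\hat s=\Cov(S,X\mid Y).
\]
Given $S$, integrate by parts twice in the direction $r$. By \eqref{eq:B3},
\[
\E[r\T\nabla^2\phi\,r]=\E\big[\phi\,(\langle r,W\rangle^2-|r|^2)\big]\lesssim k .
\]
Hence $\E\tr(\Sigma_X\Sigma_r)\le\E[r\T\Sigma_Xr]\lesssim k$. Since $\Sigma_r\preceq2\Sigma_X+2\mu\|\Sigma_S\|I$ and $\tr\Sigma_r\le k$, it follows that $\E\|\Sigma_r\|_F^2\lesssim k$. Also $\|\Cov(S,r\mid Y)\|_F^2\le k\|\Sigma_S\|$. Expanding the covariance of $X=\sqrt\mu AS+r$, we get
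\[
\|\nabla^2\phi\|_F\le\mu\|\Sigma_S-dI\|_F+\sqrt j+2\sqrt{\mu k\|\Sigma_S\|}+\|\Sigma_r\|_F .
\]
Together with $\|\nabla\hat s\|^2\le\|\Sigma_S\|\,\|\Sigma_X\|$, this gives
\begin{equation}\label{eq:B4}
\E\|\nabla^2\phi\|_F\lesssim k^{1/2},\qquad\E\|\nabla\hat s\|\lesssim k^{1/4}.
\end{equation}

Finally write $W=\sqrt{1-k^{-1/2}}\,W_1+k^{-1/4}W_2$ with independent standard Gaussian $W_1,W_2$, and let $v=\E[\nabla\phi\mid S,W_1]$. By [G3] in $W_2$ and \eqref{eq:B4}, $\E|\nabla\phi-v|\lesssim k^{1/4}$. Integration by parts in $W_2$ and \eqref{eq:B3} give $\E|v|=k^{1/4}\E[\phi\,\langle v/|v|,W_2\rangle]\lesssim k^{1/4}$. Here and below, the direction of a zero vector is any fixed unit vector. Thus
\begin{equation}\label{eq:B5}
\E|\nabla\phi|\lesssim k^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 2: A noisy copy of the source predicts $r$.}
Let $\tau=k^{1/4}$. Under each of $P,Q,R$, adjoin $U=S+\tau^{-1/2}W'$, where $W'\sim\gamma$ is independent. We claim that $\hat r:=\E[r\mid Y,U]$ satisfies
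\begin{equation}\label{eq:B6}
\E|r-\hat r|^2\lesssim k^{3/4}.
\end{equation}
The laws $Q_{S|YU}$ and $R_{S|YU}$ are Gaussian, with inverse covariances $(a+\tau)I$ and $(a+\tau)I-\mu\Pi'$. Their means differ by
\[
\frac{a}{a+\tau}\,q-\frac{\mu\tau}{(a+\tau)(1+\tau)}\,\Pi'U .
\]
A Gaussian integral shows that $\log\int(\mathrm dQ_{S|YU})^2/\mathrm dR_{S|YU}\le C(j+|q|^2+|\Pi'U|^2)/\tau$. By [G1], any three laws satisfy $\KL(P'\|R')\le2\KL(P'\|Q')+\log\int(\mathrm dQ')^2/\mathrm dR'$. Since $\E|\Pi'U|^2\lesssim k$, again by [G1], we obtain
\[
\mathcal D:=\E\,\KL(P_{S|YU}\|R_{S|YU})\lesssim k/\tau .
\]
Apply the chain rule to $\KL(P\|R)=\frac12\E|r|^2-\log\gamma(\Omega)$. As $\KL(P_U\|R_U)\le-\log\gamma(\Omega)$,
\[
\tfrac12\E|r|^2\le\E\,\KL(P_{Y|U}\|R_{Y|U})+\mathcal D .
\]
The law $R_{Y|U}$ is Gaussian with covariance at most $(1+\mu/\tau)I$, and
\[
\nabla_y\log\frac{\mathrm dP_{Y|U}}{\mathrm dR_{Y|U}}=\hat r+\sqrt\mu A\big(\E_P[S\mid Y,U]-\E_R[S\mid Y,U]\big).
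\]
By Talagrand's inequality, the second summand has mean square at most $2\mu\mathcal D/\tau$. The logarithmic Sobolev inequality now gives
\[
\E|r|^2\le(1+\mu/\tau)\big(\|\hat r\|_2+\sqrt{2\mu\mathcal D/\tau}\big)^2+2\mathcal D .
\]
Since $\|\hat r\|_2\le\sqrt k$ and $\E|r-\hat r|^2=\E|r|^2-\E|\hat r|^2$, this proves \eqref{eq:B6}.

\medskip\noindent\emph{Step 3: The mean reconstruction is nearly linear.}
Define
\begin{equation}\label{eq:bias}
b(S):=\E[g(Y)\mid S]-(1-d)S=\E[q\mid S]+\beta A\T r-(1-d)\Pi'S .
\end{equation}
Let $s\in\Omega$ and let $s'$ be arbitrary. By Jensen's inequality, $\psi(s')$ is at least minus the local deficit that $s'$ would have if it were encoded as $f(s)$. By \eqref{eq:ell}, that deficit is quadratic in $s'$, and we obtain
\begin{equation}\label{eq:parabola}
\psi(s')\ge-\delta(s)+a\langle b(s),s'-s\rangle-\tfrac\mu2|s'-s|^2 .
\end{equation}

The vector $\zeta=q+\beta A\T\hat r-(1-d)\Pi'U$ is a function of $(Y,U)$. Consider the event
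\[
\mathcal F=\big\{S\in\Omega,\ \langle b(S),\zeta\rangle>\tfrac12k^{0.35}|\zeta|\big\}.
\]
Fix $(Y,U)$ and a line parallel to $\zeta$. By \eqref{eq:parabola} and $\delta,\psi\le\Lambda$, two points of $\mathcal F$ on this line at distance at most one are at distance at most $C\Lambda k^{-0.35}$. So $\mathcal F$ occupies at most that length of each unit interval. Under $Q$, the conditional law of $S$ on the line is Gaussian with variance $1/(a+\tau)$. Hence
\begin{equation}\label{eq:QF}
Q(\mathcal F)\le C\Lambda\sqrt\tau\,k^{-0.35}\le k^{-0.2}.
\end{equation}

Under $P$, on the other hand, a large value of $b$ nearly forces $\mathcal F$. Let $\mathsf u=b(S)/|b(S)|$. Write $q=(g-\hat s)+\hat s-\beta A\T Y$, and apply [G3] to $\langle\mathsf u,\hat s\rangle$ given $S$. By \eqref{eq:B1} and \eqref{eq:B4}, $\E|\langle\mathsf u,q-\E[q\mid S]\rangle|\lesssim k^{1/4}$. With \eqref{eq:B6} and \eqref{eq:bias}, this gives
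\[
\E|\langle\mathsf u,\zeta-b\rangle|\lesssim k^{3/8},\qquad\text{and also}\qquad\E|\zeta|^2\lesssim k .
\]
Outside an event of probability $k^{-0.07}$ we therefore have $|\langle\mathsf u,\zeta-b\rangle|\le\frac12k^{0.45}$ and $|\zeta|\le k^{0.55}$. These two bounds and $|b|>k^{0.45}$ imply $\mathcal F$.

For $s\in\Omega$ we have $\E[\ell_+\mid S=s]\le\delta(s)+\log(1+e^{\psi(s)})\le3\Lambda$. So $\ell\le6\Lambda$ has conditional probability at least $1/2$, and on this event $\mathrm dP/\mathrm dQ\le e^{8\Lambda}$. By \eqref{eq:QF},
\[
\tfrac12P\big(|b|>k^{0.45}\big)\le e^{8\Lambda}k^{-0.2}+k^{-0.07}\le e^{-\Lambda}.
\]
Shrink $\Omega$ so that $|b|\le k^{0.45}$ on it. The function $b$ does not depend on $\Omega$, and Step 1 applies to the new set.

\medskip\noindent\emph{Step 4: The dimensions nearly agree.}
We have $A\T\nabla\phi=\E[A\T r\mid Y]+\sqrt\mu A\T A\hat q$, whose $L^4$ norm is at most $C\sqrt k$. H\"older's inequality and \eqref{eq:B5} give
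\[
|\E\langle\hat q,A\T\nabla\phi\rangle|\le\|\hat q\|_4\,\|A\T\nabla\phi\|_1^{2/3}\,\|A\T\nabla\phi\|_4^{1/3}\lesssim k^{5/6}.
\]
Put $\mathcal E=\E|A\T r|^2-a\,\E|A\hat q|^2$. From \eqref{eq:bias} and $\sqrt\mu=a\beta$,
\[
\beta\mathcal E=\E\langle b,A\T r\rangle-\E\langle\hat q,A\T\nabla\phi\rangle-\E\langle g-\hat s,A\T r\rangle ,
\]
so $|\mathcal E|\lesssim k^{0.95}$. Next take the trace of \eqref{eq:quad} with $x=AS$ and $y=AA\T Y$, and insert it in \eqref{eq:ell}. By the orthogonality of $S-\hat s$ to functions of $Y$,
\[
2\E\ell=(n-m)\log a+\mathcal E+a\,\E|g-\hat s|^2
+\E\big[a|\Pi'(S-\hat s)|^2-|\Pi'S|^2+d|\Pi Y|^2-|\Pi W|^2\big].
\]
By \eqref{eq:B1} and [G1], each of the four terms in the last bracket, without its sign, has mean within $C\Lambda\sqrt j$ of the rank of its projection. Also $|\E\ell|\le2\Lambda$ by \eqref{eq:cond}. Hence $j\lesssim k^{0.95}$. With $k_1=k^{0.96}$, we now have $j\le k_1$, and $|b|^2\le k_1$ on $\Omega$.

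\medskip\noindent\emph{Step 5: The decoder is nearly linear in the noise.}
For $s\in\Omega$, expand $g(f(s)+W)$ in Hermite polynomials of $W$. Let $w_i(s)$ be the mean square of the part of degree $i$, and let $B(s)W$ be the part of degree one.

We run the code on a less noisy channel. For $\nu\in[\frac12,1]$, let $Y_\nu=X+\sqrt\nu W$, $a_\nu=\mu+\nu$ and $g_\nu(y)=\int g(y+\sqrt{1-\nu}\,z)\,\gamma(\mathrm dz)$. Since $g(f(s)+\cdot)\in L^2(\gamma)$, the function $g_\nu$ is finite everywhere, and smooth for $\nu<1$. Given $S=s$, passing from $g(Y)$ to $g_\nu(Y_\nu)$ multiplies the part of degree $i$ by $\nu^{i/2}$.

Define $\delta_\nu$ as the local deficit of $(S,Y_\nu)$ relative to the law under which $Y_\nu\sim\N(0,a_\nu I)$ and, given $Y_\nu$, $S\sim\N\big((a/a_\nu)g_\nu(Y_\nu),(\nu/a_\nu)I\big)$. Thus $\delta_1=\delta$. Expanding the squares gives the exact identity
\[
2a_\nu\delta_\nu(s)=|f(s)|^2-\mu|s|^2-n\mu-2a\langle s,b\rangle
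+a^2\Big(\frac{|b|^2}\nu+\sum_{i\ge1}\nu^{i-1}w_i\Big)+(n-m)\,a_\nu\log\frac{a_\nu}\nu .
\]
Take $\nu=1-1/k_1$ and subtract the identity at $\nu=1$. The first four terms cancel. By Step 4, on $\Omega$,
\begin{equation}\label{eq:two}
2a_\nu\delta_\nu(s)+a^2\sum_{i\ge2}(1-\nu^{i-1})\,w_i(s)\le2a\,\delta(s)+C\le C\Lambda .
\end{equation}
In particular $\delta_\nu\le C\Lambda$ on $\Omega$. As in \eqref{eq:cond}, $\E\delta_\nu\ge\log\gamma(\Omega)\ge-2\Lambda$. For $i\ge2$ we have $1-\nu^{i-1}\ge(1-\nu)\max\{1,i\nu^{i-1}/2\}$. Averaging \eqref{eq:two} therefore gives
\begin{align}
\E|g(Y)-(1-d)S-B(S)W|^2&=\E|b|^2+\E\sum_{i\ge2}w_i\le C\Lambda k_1,\label{eq:lin}\\
\E\|\nabla g_\nu(Y_\nu)-B(S)\|_F^2&=\E\sum_{i\ge2}i\nu^{i-1}w_i\le C\Lambda k_1 .\label{eq:dec}
\end{align}

\medskip\noindent\emph{Step 6: One linear map suffices.}
Both $\delta$ and $\delta_\nu$ are at most $C\Lambda$ on $\Omega$. By \eqref{eq:cond} and data processing, Lemma~\ref{lem:const} applies to $Y$ and to $Y_\nu$, with $C\Lambda$ in place of $\Lambda$.

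By \eqref{eq:dec}, we may shrink $\Omega$ so that $\|B(s)-B_0\|_F^2\le k_2:=e^{C\Lambda}k_1$ for a constant matrix $B_0$. By \eqref{eq:lin}, $S-g(Y)$ is then within $C\sqrt{k_2}$ of $dS-B_0W$ in $L^2$. By [G2], the laws of these two vectors are within $\mathcal W_2$-distance $C\sqrt\Lambda$ of $\N(0,dI)$ and $\N(0,d^2I+B_0B_0\T)$, respectively. The singular values $\varsigma_i$ of $B_0$ thus satisfy
\[
\sum_i\Big(\sqrt{d^2+\varsigma_i^2}-\sqrt d\Big)^2\le Ck_2 .
\]
Since $d=d^2+\beta^2$, each summand is at least $c(\varsigma_i-\beta)^2$. Hence $\|B_0-\beta A_1\T\|_F^2\le Ck_2$ for some semi-orthogonal $A_1$, and
\[
\E|g(Y)-(1-d)S-\beta A_1\T W|^2\le Ck_2 .
\]

Put $r_1=X-\sqrt\mu A_1S$. Multiplying the last error by $A_1/\beta$ shows that $A_1A_1\T Y-A_1g(Y)/\beta$ estimates $A_1A_1\T r_1$ with mean square error at most $Ck_2$. The remaining part of $r_1$ is $(I-A_1A_1\T)X$. Its mean square is at most that of $(I-A_1A_1\T)Y$, which is at most $aj+C\Lambda\sqrt j$ by [G1]. So $r_1$ can be estimated from $Y$ with mean square error $Ck_2$.

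By Lemma~\ref{lem:const}, we may shrink $\Omega$ a last time so that $r_1$ stays within squared distance $e^{C\Lambda}k_2$ of a constant vector. On this set, $|\E r_1|\le|\E Y|+\sqrt\mu\,|\E S|\le C\sqrt\Lambda$ by [G1], which bounds the constant. Therefore $|r_1|^2\le e^{C\Lambda}k_1=k^{0.96+Cc_0}\le k^{0.99}$ for small $c_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:policy}}\label{app:policy}
The policy ignores the part of each arrival above $(\log L)^2$. This changes the mean and variance by $O(L^{-10})$, which is negligible below. We write $E_t$ and $Z_t$ for the truncated arrivals and the resulting charge, which never exceeds the true charge. Let $z_0=L^{1/4}$, $\omega=\pi/(L+2z_0)$ and $\varphi(z)=\omega(z+z_0)$. Set
\[
x_t=Z_t/L,\qquad u_t=-\sigma^2\omega\cot\varphi(Z_t),\qquad p_t=\min\{Z_t,\mu+u_t\}.
\]
Then $|u_t|\le\sigma^2/z_0$ and
\[
Z_{t+1}=Z_t+(E_t-\mu-u_t)+I_t-I_t',
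\]
where $I_t\ge0$ is the shortfall and $I_t'\ge0$ is the overflow.

Take $V=(\sin\varphi)^{-1/2}$. Steps have length $o(z_0)$ and bounded third moments, and $\omega/\sin\varphi\le C/z_0$. By Taylor's formula, the step $E_t-\mu-u_t$ changes $V$ in conditional mean by
\[
\sigma^2\omega^2V\big(\tfrac14-\tfrac18\cot^2\varphi\big)+o\big(\omega^2(\sin\varphi)^{-5/2}\big)\le\omega^2\big(C-c(\sin\varphi)^{-5/2}\big).
\]
The corrections $I_t$ and $I_t'$ act within $O((\log L)^2)$ of $0$ and $L$, respectively. They push toward the center, in regions where $|V'|\ge c\,\omega^{-1/2}z_0^{-3/2}\ge cL^{1/8}$. Summing over $t\le T$ gives
\begin{equation}\label{eq:lyap}
\Eb\big(\sin\varphi(Z_t)\big)^{-5/2}\le C,\qquad\Eb(I_t+I_t')\le CL^{-17/8}.
\end{equation}
Conservation of energy gives $\Eb(p_t-\mu)=-\Eb I_t'+O(L^{-3})$. This proves 1).

Let $F$ be smooth, with $F'$ compactly supported in $(0,1)$, and put $\mathcal GF=\frac{\sigma^2}2F''-u_0F'=\frac{\sigma^2}{2\rho}(\rho F')'$. The increment $F(x_{t+1})-F(x_t)$ has conditional mean $L^{-2}(\mathcal GF(x_t)+o(1))$ and conditional variance $O(L^{-2})$. The average of $\mathcal GF(x_t)$ over any frame thus has root mean square $O(L^2/n+L/\sqrt n)+o(1)$, which tends to zero.

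Consequently, any limit in law of the empirical measure is a random probability measure $\varpi$ on $[0,1]$ with $\int(\rho F')'\rho^{-1}\,\mathrm d\varpi=0$ for all such $F$. So $\rho^{-1}\varpi$ is a multiple of Lebesgue measure on $(0,1)$. By \eqref{eq:lyap}, $\varpi$ has no mass at the endpoints, which proves 2). The first bound in \eqref{eq:lyap} also makes $(Lu_t)^2$ uniformly integrable, and 3) follows from 2).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{goblick} T.~J. Goblick, ``Theoretical limitations on the transmission of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{source} M.~Shahrbaf Motlagh, M.~Badiei Khuzani, and P.~Mitran, ``On lossy joint source-channel coding in energy harvesting communication systems,'' arXiv:1508.04526, 2015.
\bibitem{orhan} O.~Orhan, D.~G\"und\"uz, and E.~Erkip, ``Source-channel coding under energy, delay and buffer constraints,'' arXiv:1408.2302, 2014.
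\bibitem{castiglione} P.~Castiglione and G.~Matz, ``Energy-neutral source-channel coding with battery and memory size constraints,'' arXiv:1309.0239, 2013.
\bibitem{srivastava} R.~Srivastava and C.~E. Koksal, ``Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, 2013.
\bibitem{lifshits} M.~Lifshits and E.~Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol.~125, 2015.
\bibitem{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{lee} K.-H. Lee and D.~P. Petersen, ``Optimal linear coding for vector channels,'' \emph{IEEE Trans. Commun.}, vol.~24, 1976.
\bibitem{akyol} E.~Akyol, K.~Viswanatha, K.~Rose, and T.~Ramstad, ``On zero delay source-channel coding,'' arXiv:1302.3660, 2013.
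\bibitem{wang} D.~Wang, A.~Ingber, and Y.~Kochman, ``The dispersion of joint source-channel coding,'' arXiv:1109.6310, 2011.
\bibitem{kostina} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime,'' arXiv:1209.1317, 2012.
\bibitem{kop} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979, 2019.
\bibitem{rfz} Z.~Reznic, M.~Feder, and R.~Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{eldan} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anti-concentration of the information content,'' arXiv:1410.3887, 2014.
\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, 2013; arXiv:1006.3028.
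\bibitem{mittal} U.~Mittal and N.~Phamdo, ``Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{bross} S.~Bross, A.~Lapidoth, and S.~Tinguely, ``Superimposed coded and uncoded transmissions of a Gaussian source over the Gaussian channel,'' arXiv:cs/0601028, 2006.
\bibitem{minero} P.~Minero, S.~H. Lim, and Y.-H. Kim, ``Hybrid coding: An interface for joint source-channel coding and network communication,'' arXiv:1306.0530, 2013.
\bibitem{harsha} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
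\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206, Springer, 1986.
\bibitem{bh} J.~Bretagnolle and C.~Huber, ``Estimation des densit\'es: risque minimax,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~47, 1979.
\end{thebibliography}
\end{document}
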